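\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}

\title{Random Bits for Escaping Saddle Points: Nearly Tight Bounds\\ with Inexact Gradients and Hessian-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness is needed to find an $\epsilon$-second-order stationary point of a function on $\R^n$ with Lipschitz gradient and Hessian, using function values, gradients and Hessian-vector products. Each answer may carry an error of size $\eta$ that depends on the earlier queries. We prove that for every $\eta>0$, however small, an algorithm that succeeds with constant probability in at most $cn\epsilon^{9/2}$ queries must draw $\Omega(\epsilon^{-3/2})$ random bits. Here $\epsilon$ is small, and the constants depend on the Lipschitz constants and the initial gap. The bound holds for algorithms with unlimited memory and computation, and it has the same order as the iteration count of the cubic regularized Newton method. Conversely, for sufficiently small $\eta$, a method that steps in a two-dimensional subspace succeeds with $O(\epsilon^{-3/2}\log n)$ random bits and $O(\epsilon^{-7/4}\log(n/\epsilon))$ queries. The lower bound is proved by applying Brouwer's theorem to the traffic that an algorithm generates on a binary tree of saddle points. The case of exact answers remains open.
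\end{abstract}

\section{Introduction}
We consider the unconstrained problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is bounded below, possibly nonconvex, and has an $M$-Lipschitz Hessian. The goal is a point $x$ with
\begin{equation}\label{eq:sosp}
\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\sqrt{M\epsilon}\,I .
\end{equation}
Cubic regularization \cite{NP} finds such a point deterministically in $O(\epsilon^{-3/2})$ iterations, but it uses the whole Hessian. The dimension-reduced second-order method (DRSOM) of Zhang, Ge, He, Jiang, Jiang and Ye \cite{DRSOM} avoids that cost. It probes curvature only along the gradient, the momentum and a few corrector directions. In exchange, it certifies the second condition in \eqref{eq:sosp} only on its own subspace. Its authors note that random subspaces may be better at leaving saddle points. Indeed, no deterministic method guarantees \eqref{eq:sosp} with $o(n)$ Hessian-vector products (HVPs), and the standard remedy is to draw a new random vector at each saddle point.

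It is natural to ask whether this steady supply of randomness is necessary. A single search for negative curvature needs only $O(\log n)$ random bits. If the $T$ Hessians to be searched were fixed in advance, the same $O(\log T)$ short seeds would serve all of them, by a union bound. They are not fixed in advance, because the point that a method reaches depends on its earlier random choices. Still, a method might hide those choices from the objective by rounding its steps, restarting, or returning to earlier iterates. It could then reuse one short seed for the entire run.

We show that this is impossible as soon as the derivatives are subject to errors of any positive size. Up to a constant, an algorithm must spend one random bit for each iteration of the $O(\epsilon^{-3/2})$ bound, or else make a number of queries that is linear in $n$.

\subsection{Related Work}
Methods that reach \eqref{eq:sosp} with $\tilde O(\epsilon^{-7/4})$ gradients or HVPs use random Lanczos starts \cite{AABHM,CDHS,ROW} or random perturbations \cite{JNJ}. Matching first-order lower bounds for the exponent $7/4$ were obtained recently \cite{Zhou,Zhang}, and the number of HVPs that a randomized eigenvector search needs is studied in \cite{SER}. These results count queries and treat randomness as free. Du et al.\ \cite{Du} showed that gradient descent with a random initial point can take exponential time to pass a sequence of saddle points. Their result concerns one algorithm.

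The obstruction to deterministic methods is the resisting oracle of Nemirovski and Yudin \cite{NY}, which makes the direction of negative curvature orthogonal to every query; see \cite[Section 9]{DJSB} for a recent statement. An algorithm with $b$ random bits is a list of $2^b$ deterministic ones, so the same argument shows that $Q$ queries require $b\ge\log_2(n/Q)-O(1)$. This is the only previous lower bound on $b$ known to us, and it does not grow as $\epsilon\to0$.

The reuse of random bits in adaptive computations has been studied in complexity theory. Hoza and Klivans \cite{HK} showed that $k$ adaptive estimation tasks can share one seed, and that $\Omega(k)$ further bits are needed by schemes that call the estimator once per task. Chakrabarti and Stoeckl \cite{CS} separated a one-time seed from fresh randomness for a streaming problem. Topological arguments give lower bounds for replicable learning \cite{CMY,DPVV}, and Ahn et al.\ \cite{Ahn} studied how inexact oracles affect the reproducibility of optimization.

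Our proof borrows several ideas. The chain of gated coordinates follows Carmon et al.\ \cite{CDHS2}. Embedding an exponentially large graph in a smooth landscape is familiar from \cite{HY}, and the distinction between likely and unlikely queries from \cite{BM}. The fact that few histories are undecided at our fixed point is in the spirit of the Shapley--Folkman lemma \cite{Starr}.

\subsection{Our Contribution}
Let $L$ be the Lipschitz constant of the gradient, let $\Delta$ bound the initial gap, and let $T$ be a small constant times $\Delta\sqrt M\epsilon^{-3/2}$. Assume that $T\ge1$ and that $L$ is at least a large constant times $\sqrt{M\epsilon}$.
\begin{itemize}
\item We prove that an algorithm with $Q$ queries and at most $T$ random bits finds a point satisfying \eqref{eq:sosp} with probability at most $400QT^3/n$ on some instance (Theorem~\ref{thm:lower}). The oracle errors may be arbitrarily small but must be allowed to be nonzero. They depend on the past queries and answers only. The algorithm may query anywhere and draw its bits at any time.
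\item We show that a randomized corrector step for DRSOM attains \eqref{eq:sosp} in the same model, for sufficiently small errors, with $O(T\log n)$ bits and $\tilde O(\epsilon^{-7/4})$ queries (Theorem~\ref{thm:upper}). This part combines standard tools. It shows that the lower bound is tight up to a factor $\log n$.
\end{itemize}

Section~\ref{sec:model} describes the model and a family of hard functions. Section~\ref{sec:results} constructs the oracle and proves both bounds.

\section{The Oracle Model and the Hard Functions}\label{sec:model}
\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The initial point is the origin.

\begin{assm}\label{assm}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.
\end{assm}

A \emph{query} is a pair $q=(x,v)$ with $x,v\in\R^n$ and $\|v\|\le1$. Its exact answer is
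\[
J_f(q)=\big(f(x),\ \nabla f(x),\ \nabla^2f(x)v\big)\in\R^{2n+1}.
\]
A \emph{history} of length $j$ is a sequence $h=(q_1,o_1,\dots,q_{j-1},o_{j-1},q_j)$ of queries and answers that ends with a query. We write $q(h)=q_j$. An \emph{$\eta$-oracle} for $f$ is any map $\mathcal O$ on histories such that
\[
\|\mathcal O(h)-J_f(q(h))\|\le\eta\qquad\text{for all }h .
\]
The oracle is deterministic and has no access to the random bits of the algorithm.

A \emph{$(Q,b)$-algorithm} draws at most $b$ fair random bits, makes at most $Q$ queries, and outputs a point. Each query, and the output, is an arbitrary function of the bits and of the answers received so far. The algorithm knows $n,L,M,\Delta,\epsilon$ and $\eta$. We call the string of $b$ bits its \emph{seed}.

\subsection{Overview of the Construction}
The hard function encodes a binary tree of depth $T$. Each node is a saddle point, and its direction of negative curvature is called its \emph{key}. Following the key leads to one of the two children. A solution can be reached only by following the key of a leaf.

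We hide the keys at depth $t$ from all histories that occur with probability of order $2^{-t}$ or more. If the algorithm has at most $T$ random bits, every history has probability at least $2^{-T}$, so no history sees the key of a leaf. A key can be orthogonal to only a limited number of queries. We therefore need the traffic through each open node of depth $t$ to be of order $2^{-t}$. We arrange this by closing overloaded nodes. The algorithm reacts to the closures, so we look for an equilibrium.

We now define the functions. Fix integers $T,N\ge1$. A \emph{node} is a binary string $\nu$ of length $|\nu|\le T$. The root is $\emptyset$, the children of $\nu$ are $\nu0$ and $\nu1$, and the leaves have length $T$. The variable is divided into \emph{registers}, listed in the order
\[
x=(z_0,s_0,y_1,\ z_1,s_1,y_2,\ \dots,\ z_{T-1},s_{T-1},y_T,\ z_T),
\qquad z_t\in\R^N,\quad s_t\in\R,\quad y_t\in\R^{12T}.
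\]
The register $y_t$ names a node of depth $t$, the register $z_t$ follows its key, and $s_t$ selects a child. If $n$ exceeds the total dimension of the registers, the remaining coordinates enter only through the term $\frac12\|x\|^2$ in \eqref{eq:F} below.

For each $t\ge1$, fix unit vectors $c_\nu\in\R^{12T}$, $|\nu|=t$, with $|\ip{c_\nu}{c_\mu}|\le1/2$ for $\nu\ne\mu$. Normalized random sign vectors have this property with positive probability: by Hoeffding's inequality a pair fails with probability at most $2e^{-3T/2}$, and there are fewer than $4^T/2$ pairs. The points $\pm c_\nu$ are at mutual distance at least $1$. Hence the regions
\[
U_\nu=\{x:\ \min(\|y_t-c_\nu\|,\|y_t+c_\nu\|)<1/2\},\qquad |\nu|=t,
\]
are pairwise disjoint for each $t$. We put $U_\emptyset=\R^n$.

Fix a smooth function $\phi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
\begin{gather*}
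\phi_j(u)=\phi(10|u|-j),\qquad \psi_j=1-\phi_j,\qquad \Phi(u)=(u^2+|u|^3)\,\phi(20|u|-20),\\
\chi_{\nu,j}=\phi_j(\|y_t-c_\nu\|)+\phi_j(\|y_t+c_\nu\|)\quad(|\nu|=t\ge1,\ j=1,2,3),\qquad \chi_{\emptyset,j}=1 .
\end{gather*}
Thus $\phi_j(u)=1$ for $|u|\le j/10$ and $\phi_j(u)=0$ for $|u|\ge(j+1)/10$. The cutoffs are nested:
\begin{equation}\label{eq:nested}
\chi_{\nu,j}>0\ \Rightarrow\ \chi_{\nu,j+1}=1\quad(j=1,2),\qquad\qquad \psi_8(u)>0\ \Rightarrow\ \psi_7(u)=1 .
\end{equation}
Also $0\le\Phi\le3$, and $\Phi(u)=0$ for $|u|\ge21/20$.

Each node $\nu$ has a key $k_\nu\in\R^N$ with $\|k_\nu\|\le1$ and a coefficient $a_\nu\in[0,1]$. If it is not a leaf, it has three more coefficients $\beta_\nu,e_{\nu0},e_{\nu1}\in[0,1]$. With $t=|\nu|$ and $u_\nu=\ip{k_\nu}{z_t}$, let
\begin{equation}\label{eq:node}
\begin{aligned}
F_\nu={}&a_\nu\,\chi_{\nu,1}\,\Phi(u_\nu)+\beta_\nu\,\chi_{\nu,2}\,\psi_8(u_\nu)\,\Phi(s_t)\\
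&+\chi_{\nu,3}\,\psi_7(u_\nu)\Big[e_{\nu0}\,\phi_1(s_t)\,\Phi(\ip{c_{\nu0}}{y_{t+1}})+e_{\nu1}\,\psi_7(s_t)\,\Phi(\ip{c_{\nu1}}{y_{t+1}})\Big].
\end{aligned}
\end{equation}
For a leaf only the first term is present. Finally,
\begin{equation}\label{eq:F}
F(x)=\frac12\|x\|^2-\sum_\nu F_\nu(x).
\end{equation}
Let $\cG$ be the family of these functions, over all choices of keys and coefficients.

\subsection{Preliminaries of the Hard Functions}
\begin{lem}[Smoothness]\label{lem:smooth}
There are absolute constants $L_0,M_0\ge1$ such that every $F\in\cG$ has an $L_0$-Lipschitz gradient and an $M_0$-Lipschitz Hessian. Moreover, $F(0)-\inf F\le18T$.
\end{lem}
\begin{proof}
Every factor in \eqref{eq:node} is bounded, has bounded first and second derivatives, and has a Lipschitz second derivative, with absolute constants. For $\chi_{\nu,j}$ this holds in every dimension because $\phi_j$ is constant near $0$. The same bounds therefore hold for $F_\nu$.

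The supports of the $F_\nu$ with $|\nu|=t$ are separated. Near any point their sum thus coincides with one of them or with $0$, and it satisfies the same bounds. This sum involves only $y_t,z_t,s_t,y_{t+1}$. Consequently the sums over even $t$ and over odd $t$ each have a block diagonal Hessian, which proves the first claim. At most one term in the bracket of \eqref{eq:node} is nonzero, so $0\le F_\nu\le9$. Hence $F(0)=0$ and $F\ge-9(T+1)$.
\end{proof}

\begin{lem}[Hidden nodes]\label{lem:hidden}
Let $|\nu|=t$. If $x\notin U_\nu$, or if the $z_t$-components of both $x$ and $v$ are orthogonal to $k_\nu$, then $J_{F_\nu}(x,v)=0$.
\end{lem}
\begin{proof}
In the first case $F_\nu$ vanishes near $x$. In the second case the terms containing $\psi_7(u_\nu)$ or $\psi_8(u_\nu)$ vanish near $x$. Since $\Phi(0)=\Phi'(0)=0$, the remaining term has zero value and zero gradient at $x$. Its Hessian is a multiple of $k_\nu k_\nu^T$ in the $z_t$ block, and so it annihilates $v$.
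\end{proof}

The next lemma shows that a register cannot stop halfway, whatever the strength of the term that drives it.

\begin{lem}[One register]\label{lem:switch}
Let $0<\kappa,\mu\le1/400$, $\alpha\in[0,1]$ and $\|k\|=1$. Let
\[
V(w)=\tfrac12\|w\|^2-\alpha\Phi(\ip kw)+\Psi(w),
\]
where $\Psi$ is an even $C^2$ function with $\|\nabla^2\Psi\|\le\mu$ everywhere. If $\|\nabla V(w)\|\le\kappa$ and $\nabla^2V(w)\succeq-\kappa I$, then one of the following holds:
\begin{enumerate}
\item[(a)] $\|w\|\le20\mu+10\sqrt\kappa$ and $\alpha<1$;
\item[(b)] $\min(\|w-k\|,\|w+k\|)\le1/10$ and $\alpha>0$.
\end{enumerate}
\end{lem}
\begin{proof}
By symmetry we may assume $u=\ip kw\ge0$. Since $\Psi$ is even, $\|\nabla\Psi(w)\|\le\mu\|w\|$. Therefore
\begin{equation}\label{eq:firstorder}
\|w-\alpha\Phi'(u)k\|\le E:=\kappa+\mu\|w\| .
\end{equation}
In particular $\|w-uk\|\le E$. This gives $\|w\|\le2(u+\kappa)$ and $E\le2\kappa+2\mu u$.

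Suppose $u\ge1$. If $\alpha\Phi'(u)=0$, then \eqref{eq:firstorder} gives $\|w\|\le2\kappa$, which is impossible. Hence $\alpha>0$ and $u<21/20$. Then $\|w-k\|\le1/20+E\le1/10$, and (b) holds.

Suppose $u<1$. The component of \eqref{eq:firstorder} along $k$ and the curvature along $k$ give
\[
u\le\alpha(2u+3u^2)+E,\qquad \alpha(2+6u)\le1+\kappa+\mu .
\]
The second inequality shows that $\alpha<1$. Multiplying it by $u$ and using the first, we obtain
\[
3\alpha u^2\le E+(\kappa+\mu)u\le3\kappa+3\mu u .
\]
If $\alpha\ge1/10$, this gives $u\le10\mu+\sqrt{10\kappa}$. If $\alpha<1/10$, the first inequality gives $u\le2E$, so $u\le5\kappa$. In both cases $\|w\|\le2(u+\kappa)\le20\mu+10\sqrt\kappa$, and (a) holds.
\end{proof}

We say that $F\in\cG$ has \emph{no dead ends} if the following hold wherever the coefficients are defined:
\begin{enumerate}
\item[(C1)] $a_\emptyset=1$, and $\|k_\nu\|=1$ whenever $a_\nu>0$;
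\item[(C2)] if $e_{\nu i}>0$, then $a_{\nu i}=1$;
\item[(C3)] if $\beta_\nu>0$, then $e_{\nu1}=1$;
\item[(C4)] if $a_\nu>0$ and $\nu$ is not a leaf, then $\beta_\nu=1$ or $e_{\nu0}=1$.
\end{enumerate}

\begin{lem}[Solutions lie behind a leaf key]\label{lem:landscape}
There is an absolute constant $\kappa\in(0,1)$ with the following property. Suppose $F\in\cG$ has no dead ends, $\|\nabla F(x)\|\le\kappa$ and $\nabla^2F(x)\succeq-\kappa I$. Then there is a leaf $\nu$ with $x\in U_\nu$, $a_\nu>0$ and $\ip{k_\nu}{z_T}\ne0$.
\end{lem}
\begin{proof}
View $F$ as a function of one register $w$, with the others fixed at their values in $x$. Up to a constant it has the form
\[
\tfrac12\|w\|^2-\alpha\Phi(\ip kw)+\Psi(w).
\]
Here $-\alpha\Phi(\ip kw)$ is the term of \eqref{eq:F} in which $w$ occurs inside $\Phi$. At most one such term has a nonzero multiplier, because the regions of one depth are disjoint and $\phi_1\psi_7=0$. We call $\alpha\in[0,1]$ the \emph{drive} of $w$. By (C1), $k$ can be taken to be a unit vector. The function $\Psi$ collects the terms in which $w$ occurs inside a cutoff. It is even, and each of its terms contains a factor $\Phi$ of a later register.

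For $0<\delta\le1$, call a register \emph{idle} if its norm is at most $\delta$. If all registers after $w$ are idle, these factors are at most $2\delta^2$. In that case $\|\nabla^2\Psi\|\le\mu:=C_0\delta^2$ for an absolute constant $C_0\ge1$. Choose $\delta=1/(40C_0)$ and $\kappa=\delta^2/400$, so that $20\mu+10\sqrt\kappa=\delta$. Lemma~\ref{lem:switch} then applies to every register whose successors are all idle. Such a register is either idle with drive less than $1$, or within $1/10$ of $\pm k$ with positive drive.

Suppose that no leaf as in the statement exists. Since $\Phi'(0)=0$, we then have $\nabla_{z_T}F(x)=z_T$, so $z_T$ is idle. Not all registers can be idle, because the drive of $z_0$ is $a_\emptyset=1$. Let $w$ be the last register that is not idle. It satisfies alternative (b) of Lemma~\ref{lem:switch}, and every later register has drive less than $1$. We reach a contradiction in each of three cases.

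If $w=y_{t+1}$, then it lies within $1/10$ of $\pm c_{\nu i}$ for some $\nu,i$ with $e_{\nu i}>0$. Thus $\chi_{\nu i,1}=1$, and $a_{\nu i}=1$ by (C2). So $z_{t+1}$ has drive $1$.

If $w=s_t$, then $|s_t|\ge9/10$ and $\beta_\nu\chi_{\nu,2}\psi_8(u_\nu)>0$ for some $\nu$ of depth $t$. By \eqref{eq:nested} and (C3), all of $\chi_{\nu,3}$, $\psi_7(u_\nu)$, $\psi_7(s_t)$ and $e_{\nu1}$ equal $1$. So $y_{t+1}$ has drive $1$.

If $w=z_t$ with $t<T$, then $a_\nu\chi_{\nu,1}>0$ and $|u_\nu|\ge9/10$ for some $\nu$ of depth $t$. Hence $\chi_{\nu,2}=\chi_{\nu,3}=\psi_8(u_\nu)=\psi_7(u_\nu)=1$. Also $\phi_1(s_t)=1$, because $s_t$ is idle. The drives of $s_t$ and $y_{t+1}$ are therefore $\beta_\nu$ and $e_{\nu0}$. One of them equals $1$ by (C4).
\end{proof}

The last preliminary lemma allows a key to follow a changing set of orthogonality constraints continuously.

\begin{lem}[Continuous keys]\label{lem:keys}
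Let $E_1,\dots,E_m\subset\R^N$ be subspaces of dimension at most $2$, and let $0\le N_0<N/2$. There is a continuous map $k$ from $[0,1]^m$ to the unit ball of $\R^N$ such that $k(p)\perp E_i$ whenever $p_i=1$, and $\|k(p)\|=1$ whenever $\sum_ip_i\le N_0$.
\end{lem}
\begin{proof}
For $S\subset\{1,\dots,m\}$, let $\Pi_S$ be the orthogonal projector onto $(\sum_{i\in S}E_i)^\perp$. It is nonzero if $|S|\le N_0$. A finite union of proper subspaces does not cover $\R^N$, so there is a vector $g$ with $\Pi_Sg\ne0$ for all such $S$. Define
\[
\tilde k(p)=\sum_S\ \prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)\ \Pi_Sg .
\]
If $p_i=1$, only sets containing $i$ contribute, so $\tilde k(p)\perp E_i$. If $\sum_ip_i\le N_0$, the set $S=\{i:p_i=1\}$ has at most $N_0$ elements and a positive coefficient. Since $\ip g{\Pi_Sg}=\|\Pi_Sg\|^2$ for every $S$, it follows that $\ip g{\tilde k(p)}>0$. By compactness, $\|\tilde k\|$ has a positive minimum $m_0$ on $\{p:\sum_ip_i\le N_0\}$. Take $k=\tilde k/\max(\|\tilde k\|,m_0)$.
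\end{proof}

\section{Complexity Results}\label{sec:results}
We first build a function and an oracle against a given algorithm. We then rescale them to obtain the lower bound, and finally give the upper bound.

\subsection{An Oracle in Equilibrium}\label{sec:oracle}
Fix $\eta>0$, a $(Q,b)$-algorithm, and integers $T,K\ge1$ with $2^b\le2^TK$. Put
\[
W=(Q+1)(T+1),\qquad N=4WK+1,\qquad \tau_t=2^{-t}/K,
\]
and assume that $n$ is at least the total dimension of the registers. We may suppose that the algorithm makes exactly $Q$ queries. We record its output $x$ as one further query $(x,0)$.

\paragraph{Histories.}
Fix a map $[\,\cdot\,]$ that rounds $\R^{2n+1}$ to a lattice with error at most $\eta/2$. For each query $q$ the set $A(q)=\{[J_F(q)]:F\in\cG\}$ is finite, since the keys and coefficients range over a compact set.

The \emph{weight} $\pi(h)$ of a history $h=(q_1,o_1,\dots,q_j)$ is the fraction of seeds for which the algorithm asks $q_1,\dots,q_j$ when it receives the answers $o_1,\dots,o_{j-1}$. It does not depend on any function or oracle. Let $\cH$ be the set of histories of length at most $Q+1$ that have positive weight and satisfy $o_i\in A(q_i)$ for all $i$. This set is finite, by induction on the length.

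The \emph{level} of $h\in\cH$ is
\[
\ell(h)=\min\{t\ge0:\ \pi(h)\ge\tau_t\}.
\]
A prefix of $h$ has level at most $\ell(h)$. Since $\pi(h)\ge2^{-b}\ge\tau_T$, every level is at most $T$. This is where the bound on $b$ is used. For each node $\nu$ let
\[
\cH_\nu=\{h\in\cH:\ \ell(h)\le|\nu|,\ \ q(h)=(x,v)\text{ with }x\in U_\nu\}.
\]
These are the histories from which the key of $\nu$ will be hidden.

\paragraph{Coefficients.}
Let $\rho$ assign a number $\rho_\nu\in[0,2]$ to each node other than the root, and put $\rho_\emptyset=1$. The number $\rho_\nu$ is a guess for the normalized traffic at and below $\nu$. Let $\omega_j=1+j/(4T+4)$. Let $\zeta_j$ be the function that equals $1$ on $(-\infty,\omega_j]$, equals $0$ on $[\omega_{j+1},\infty)$, and is linear in between. For $|\nu|=t$ define
\begin{equation}\label{eq:coef}
a_\nu=\zeta_{4t}(\rho_\nu),\qquad
\beta_\nu=\zeta_{4t+1}(\rho_\nu)\big(1-\zeta_{4t+2}(\rho_{\nu0})\big),\qquad
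e_{\nu i}=\zeta_{4t+2}(\rho_\nu)\,\zeta_{4t+3}(\rho_{\nu i}).
\end{equation}
If $\rho_\nu=2$, then all of these coefficients vanish and $F_\nu=0$.

Given keys $k_\nu(\rho)$, we write $F_\rho$ for the function \eqref{eq:F} with these keys and coefficients. We write
\[
F_\rho^{\ell}(x)=\frac12\|x\|^2-\sum_{|\nu|<\ell}F_\nu(x)
\]
for its truncation to depths less than $\ell$. Truncations also belong to $\cG$.

\paragraph{Answers.}
For each $\rho$, every history will receive an answer $o_h(\rho)$ and a discount factor $\theta_h(\rho)\in[0,1]$. The discount vanishes where the answer jumps. For $h=(q_1,o_1,\dots,q_j)$ with prefixes $h_1,\dots,h_j=h$, the \emph{presence} of $h$ is
\begin{equation}\label{eq:presence}
p_h(\rho)=\prod_{i<j}\theta_{h_i}(\rho)\,\mathbf 1\{o_{h_i}(\rho)=o_i\}.
\end{equation}

\begin{lem}[Private rounding]\label{lem:rounding}
There are keys $k_\nu(\rho)$, answers $o_h(\rho)\in A(q(h))$ and discounts $\theta_h(\rho)\in[0,1]$ with the following properties.
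\begin{enumerate}
\item[(i)] Each $p_h$ is continuous in $\rho$.
\item[(ii)] For all $h$ and $\rho$, the answer $o_h(\rho)$ is within $\eta$ of the exact answer of $F_\rho^{\ell(h)}$ to $q(h)$.
\item[(iii)] If $h\in\cH_\nu$, $p_h(\rho)=1$ and $q(h)=(x,v)$, then $k_\nu(\rho)$ is orthogonal to the $z_{|\nu|}$-components of $x$ and $v$. If $\sum_{h\in\cH_\nu}p_h(\rho)\le2WK$, then $\|k_\nu(\rho)\|=1$.
\item[(iv)] For every $\rho$, the histories with $\theta_h(\rho)<1$ have total weight at most $4T/K$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\rho^{\le\ell}=(\rho_\nu)_{1\le|\nu|\le\ell}$. We proceed in stages $\ell=0,\dots,T$. Stage $\ell$ defines the answers and discounts of the histories of level $\ell$, and then the keys of depth $\ell$. All of these depend only on $\rho^{\le\ell}$, and the keys are continuous.

At the start of stage $\ell$ the keys of smaller depth are available. By \eqref{eq:coef}, the function $F_\rho^\ell$ depends only on $\rho^{\le\ell}$, and its exact answer to any fixed query is uniformly continuous in $\rho^{\le\ell}$. If $\ell=0$ there is no dependence on $\rho$. In that case we let $o_h$ be the rounded exact answer and put $\theta_h=1$.

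If $\ell\ge1$, choose for each history $h$ of level $\ell$ a nonempty finite set $\Gamma_h\subset(0,2)$. It cuts $[0,2]$ into intervals, and the products of these intervals partition the range of $\rho^{\le\ell}$ into cells. We take $\Gamma_h$ so fine that the exact answer of $F^\ell_\rho$ to $q(h)$ varies by at most $\eta/2$ on each cell. We also take the sets $\Gamma_h$ of level $\ell$ to be pairwise disjoint. On each cell, let $o_h(\rho)$ be the rounded exact answer at the center of that cell. This gives (ii).

Choose $\sigma_\ell>0$ so small that the $\sigma_\ell$-neighborhoods of the sets $\Gamma_h$ of level $\ell$ are pairwise disjoint. Put
\[
\theta_h(\rho)=\min\Big\{1,\ \min_{1\le|\nu|\le\ell}\operatorname{dist}(\rho_\nu,\Gamma_h)/\sigma_\ell\Big\}.
\]
This function is continuous, and $o_h$ is locally constant wherever $\theta_h>0$. Every factor of \eqref{eq:presence} is therefore continuous. Since prefixes have no larger level, $p_h$ is now defined and continuous for all $h$ of level at most $\ell$. This gives (i).

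To finish the stage, let $|\nu|=\ell$. For $h\in\cH_\nu$, let $E_h$ be the span of the $z_\ell$-components of the two vectors in $q(h)$. Apply Lemma~\ref{lem:keys} to these subspaces with $N_0=2WK$, and set $k_\nu(\rho)=k\big((p_h(\rho))_{h\in\cH_\nu}\big)$. This gives (iii).

It remains to prove (iv). Each coordinate of $\rho^{\le\ell}$ lies within $\sigma_\ell$ of at most one set $\Gamma_h$ of level $\ell$. There are fewer than $2^{\ell+1}$ coordinates, so fewer than $2^{\ell+1}$ histories of level $\ell$ have $\theta_h(\rho)<1$. Each has weight less than $\tau_{\ell-1}$. Their total weight over all levels is at most
\[
\sum_{\ell=1}^T2^{\ell+1}\tau_{\ell-1}=4T/K .\qedhere
\]
\end{proof}

For each $\rho$ and each seed, running the algorithm with the answers $o_h(\rho)$ produces a sequence of histories in $\cH$. We call it the \emph{virtual run} of that seed. If $p_h(\rho)>0$, then $\pi(h)$ is exactly the fraction of seeds whose virtual run contains $h$. Each run contains $Q+1$ histories, so
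\begin{equation}\label{eq:mass}
\sum_{h\in\cH}p_h(\rho)\,\pi(h)\le Q+1 .
\end{equation}

\begin{lem}[Equilibrium]\label{lem:equilibrium}
There is a parameter $\rho$ with the following properties.
\begin{enumerate}
\item[(i)] The function $F_\rho$ has no dead ends.
\item[(ii)] If $p_h(\rho)=1$, then $\|o_h(\rho)-J_{F_\rho}(q(h))\|\le\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
Define the traffic at a node, and the normalized traffic at and below it, by
\[
\Lambda_\nu(\rho)=\sum_{h:\ q(h)=(x,v),\ x\in U_\nu}p_h(\rho)\,\pi(h),
\qquad
R_\nu(\rho)=\frac{2^{|\nu|}}{W}\sum_{\mu\text{ extends }\nu}\Lambda_\mu(\rho).
\]
The second sum includes $\mu=\nu$. The regions of one depth are disjoint, so \eqref{eq:mass} gives $R_\emptyset\le1$. By definition, $R_{\nu0}+R_{\nu1}\le2R_\nu$.

The map $\rho\mapsto(\min\{R_\nu(\rho),2\})_{\nu\ne\emptyset}$ is continuous by Lemma~\ref{lem:rounding}(i), and it sends a cube into itself. By Brouwer's theorem it has a fixed point $\rho$. At this point
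\begin{equation}\label{eq:child}
\min\{\rho_{\nu0},\rho_{\nu1}\}\le\rho_\nu
\end{equation}
for every node that is not a leaf, including the root.

We check (C1)--(C4) for a node $\nu$ of depth $t$. Clearly $a_\emptyset=\zeta_0(1)=1$. If $a_\nu>0$, then $\rho_\nu<2$ and hence $R_\nu\le2$. Every history in $\cH_\nu$ has weight at least $\tau_t$, so
\[
\sum_{h\in\cH_\nu}p_h(\rho)\le\Lambda_\nu/\tau_t\le R_\nu WK\le2WK .
\]
Lemma~\ref{lem:rounding}(iii) now gives $\|k_\nu\|=1$, which proves (C1).

If $e_{\nu i}>0$, then $\rho_{\nu i}<\omega_{4t+4}$, so $a_{\nu i}=1$. This is (C2).

If $\beta_\nu>0$, then $\rho_\nu<\omega_{4t+2}<\rho_{\nu0}$. By \eqref{eq:child}, $\rho_{\nu1}\le\rho_\nu$, so $e_{\nu1}=1$. This is (C3).

If $a_\nu>0$ and $t<T$, then $\rho_\nu<\omega_{4t+1}$. Hence $\beta_\nu=1$ when $\rho_{\nu0}\ge\omega_{4t+3}$, and $e_{\nu0}=1$ otherwise. This is (C4).

For (ii), let $p_h(\rho)=1$ and $|\nu|\ge\ell(h)$. Either the query point of $h$ lies outside $U_\nu$, or $h\in\cH_\nu$. In both cases Lemma~\ref{lem:hidden} gives $J_{F_\nu}(q(h))=0$, where in the second case we use Lemma~\ref{lem:rounding}(iii). Thus $F_\rho$ and $F_\rho^{\ell(h)}$ have the same exact answer to $q(h)$, and Lemma~\ref{lem:rounding}(ii) applies.
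\end{proof}

\subsection{The Lower Bound}
\begin{lem}\label{lem:unscaled}
In the setting of Section~\ref{sec:oracle}, there are $F\in\cG$ and an $\eta$-oracle for $F$ such that the output $x$ of the algorithm satisfies
\[
\Pr\big[\|\nabla F(x)\|\le\kappa\ \text{ and }\ \nabla^2F(x)\succeq-\kappa I\big]\le4T/K .
\]
\end{lem}
\begin{proof}
Take $\rho$ from Lemma~\ref{lem:equilibrium} and $F=F_\rho$. Let the oracle answer $o_h(\rho)$ if $h\in\cH$ and $p_h(\rho)=1$, and let it answer exactly otherwise. It is an $\eta$-oracle by Lemma~\ref{lem:equilibrium}(ii).

Call a seed \emph{regular} if every history on its virtual run has $\theta_h(\rho)=1$. The fraction of seeds whose virtual run contains a given history $h$ is at most $\pi(h)$. By Lemma~\ref{lem:rounding}(iv), a seed is therefore regular with probability at least $1-4T/K$.

For a regular seed, every history on the virtual run has presence $1$, so the actual run coincides with the virtual run. Let $h$ be its last history, with $q(h)=(x,0)$. If $x\in U_\nu$ for a leaf $\nu$, then $h\in\cH_\nu$, because $\ell(h)\le T$. Lemma~\ref{lem:rounding}(iii) then gives $\ip{k_\nu}{z_T}=0$. By Lemma~\ref{lem:landscape}, the point $x$ violates one of the two conditions.
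\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $c_1,C_1>0$ such that the following holds. Let $\eta>0$ and $Q\ge1$, and suppose that
\[
L\ge C_1\sqrt{M\epsilon},\qquad T:=\big\lfloor c_1\Delta\sqrt M\,\epsilon^{-3/2}\big\rfloor\ge1 .
\]
Consider any $(Q,b)$-algorithm in dimension $n$ with
\[
b\le T+\log_2\frac{n}{100\,QT^2}.
\]
Then there are a function $f$ satisfying Assumption~\ref{assm} and an $\eta$-oracle for $f$ such that the output satisfies \eqref{eq:sosp} with probability at most $400\,QT^3/n$. The same conclusion holds whenever $b\le T$.
\end{thm}
\begin{proof}
We may assume $n>400QT^3$, as otherwise there is nothing to prove. The logarithm is then positive, so the last sentence follows from the main claim. Let $K=\lfloor n/(50QT^2)\rfloor$. Then $K\ge n/(100QT^2)$, and so $2^b\le2^TK$. Since $N\le17QTK$, the registers have total dimension
\[
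(T+1)N+T(12T+1)\le47\,QT^2K\le n .
\]

We use functions of the form
\[
f(x)=\lambda F(x/\sigma),\qquad F\in\cG,\qquad \sigma=\frac{M_0}{\kappa}\sqrt{\frac\epsilon M},\qquad \lambda=\frac{M\sigma^3}{M_0}.
\]
By Lemma~\ref{lem:smooth}, the Hessian of $f$ is $M$-Lipschitz and its gradient is $(L_0/\kappa)\sqrt{M\epsilon}$-Lipschitz. Its initial gap is at most
\[
18T\lambda=18\,T M_0^2\kappa^{-3}\epsilon^{3/2}/\sqrt M .
\]
Assumption~\ref{assm} thus holds with $C_1=L_0/\kappa$ and $c_1=\kappa^3/(18M_0^2)$. If $x$ satisfies \eqref{eq:sosp}, then
\[
\|\nabla F(x/\sigma)\|\le\kappa^2/M_0\le\kappa,\qquad \nabla^2F(x/\sigma)\succeq-\kappa I .
\]

Rescaling the queries and answers turns the given algorithm into a $(Q,b)$-algorithm for $F$. It also turns an $\eta'$-oracle for $F$ into an $\eta$-oracle for $f$, provided that $\eta'\max\{\lambda,\lambda/\sigma,\lambda/\sigma^2\}\le\eta$. Lemma~\ref{lem:unscaled}, applied with such an $\eta'>0$, bounds the probability of success by $4T/K\le400QT^3/n$.
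\end{proof}

\begin{remark}
An algorithm with no fixed bound on its random bits can be stopped when it asks for bit $T+1$. Theorem~\ref{thm:lower} then shows that, on some instance, it succeeds after drawing at most $T$ bits with probability at most $400QT^3/n$. The lower bound therefore also applies to the expected number of bits.
\end{remark}

\begin{remark}
Consider any variant of DRSOM that attains \eqref{eq:sosp} in our model with probability $9/10$, using at most $n/(500T^3)$ queries. If its randomness comes from a pseudorandom generator, the seed must have more than $T$ bits. If its randomness consists of random coordinate directions added to the subspace, each drawn with $O(\log n)$ bits, it must add $\Omega(T/\log n)$ of them.
\end{remark}

\subsection{A Randomized Corrector Step}
We now show that $O(T\log n)$ bits suffice. The method pairs a regularized Newton direction with a search for negative curvature, as in \cite{CDHS,ROW}. It starts that search from a vector with limited independence. Assume $L\ge\sqrt{M\epsilon}$ and $T_*:=\Delta\sqrt M\epsilon^{-3/2}\ge1$. Put
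\[
\gamma=\tfrac12\sqrt{M\epsilon},\qquad r=\frac{\gamma}{2M},\qquad g_k=\nabla f(x_k),\qquad H_k=\nabla^2f(x_k).
\]

We use two standard facts. First, a vector $\xi\in\{\pm1\}^n$ with $4$-wise independent uniform entries can be generated from $O(\log n)$ fair bits \cite{ABI}. For every unit vector $v$ we have $\mathbb E\ip v\xi^2=1$ and $\mathbb E\ip v\xi^4\le3$. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:pz}
\Pr\big[\ip v\xi^2\ge1/4\big]\ge3/16 .
\end{equation}
Second, the Chebyshev polynomial of degree $m$ is bounded by $1$ on $[-1,1]$ and is at least $\frac12(1+\sqrt{2t})^m$ at $1+t$ for $t\ge0$. After affine changes of variable, this yields polynomials $P_1,P_2$ of degree $O(\sqrt{L/\gamma}\,\log(nL/\gamma))$ such that
\begin{gather}
|P_1|\le1\ \text{ on }[-\gamma/2,L],\qquad P_1^2\ge9n(L+\gamma)/\gamma\ \text{ on }[-L,-\gamma],\label{eq:P1}\\
|1-(t+2\gamma)P_2(t)|\le\frac{\gamma}{3(L+2\gamma)}\quad\text{for }t\in[-\gamma,L].\label{eq:P2}
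\end{gather}

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} A two-dimensional method with a randomized corrector.

Let $x_0=0$, and let $k_{\max}$ be the smallest power of two that is at least $9\cdot10^4\,T_*$. For $k=0,\dots,k_{\max}-1$:
\begin{enumerate}
\item Draw a new $4$-wise independent vector $\xi_k$. Compute $P_1(H_k)\xi_k$ and normalize it to obtain $u_k$, with $u_k=0$ if it vanishes.
\item Compute $-P_2(H_k)g_k$ and project it onto the ball of radius $r$ to obtain $d_k$.
\item Let $x_{k+1}$ be the point with the smallest reported function value among $x_k$, $x_k\pm ru_k$ and $x_k+d_k$.
\end{enumerate}
Output $x_k+d_k$ for a uniformly random $k\in\{0,\dots,k_{\max}-1\}$.
}}
\medskip

The polynomials are evaluated by Horner's rule, with one query for each product with $H_k$. The usual DRSOM step can be added to the candidates in step 3 without affecting the analysis.

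\begin{lem}[One iteration]\label{lem:iteration}
Suppose that steps 1 and 2 are carried out with exact answers, and let $d=-P_2(H_k)g_k$.
\begin{enumerate}
\item[(a)] If $\lambda_{\min}(H_k)\le-\gamma$, then with probability at least $3/16$ we have $\|P_1(H_k)\xi_k\|\ge1$ and $\min_\pm f(x_k\pm ru_k)\le f(x_k)-\gamma^3/(96M^2)$.
\item[(b)] If $\lambda_{\min}(H_k)>-\gamma$ and $\|d\|\ge r$, then $f(x_k+d_k)\le f(x_k)-\gamma^3/(5M^2)$.
\item[(c)] If $\lambda_{\min}(H_k)>-\gamma$ and $\|d\|<r$, then $\|\nabla f(x_k+d_k)\|\le\epsilon/2$ and $\nabla^2f(x_k+d_k)\succeq-\frac34\sqrt{M\epsilon}\,I$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), apply \eqref{eq:pz} to a unit eigenvector for $\lambda_{\min}(H_k)$, and let $w=P_1(H_k)\xi_k$. On the event in \eqref{eq:pz}, the bounds \eqref{eq:P1} give $\|w\|\ge1$. Expanding in eigenvectors, they also give
\[
w^T\Big(H_k+\frac\gamma4I\Big)w\le n\Big(L+\frac\gamma4\Big)-\frac{3\gamma}4\cdot\frac14\cdot\frac{9n(L+\gamma)}\gamma\le0 .
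\]
By Taylor's theorem, one of the two signs decreases $f$ by at least $\gamma r^2/8-Mr^3/6=\gamma^3/(96M^2)$.

For (b) and (c), let $e=g_k+(H_k+2\gamma I)d$. By \eqref{eq:P2},
\[
\|e\|\le\frac{\gamma\|g_k\|}{3(L+2\gamma)}\le\frac{\|e\|}6+\frac{\gamma\|d\|}3 ,
\]
so $\|e\|\le\gamma\|d\|/2$. Hence $g_k^Td\le-d^T(H_k+\frac32\gamma I)d\le0$. Since $d_k=td$ for some $t\in(0,1]$, we obtain
\[
g_k^Td_k+\tfrac12d_k^TH_kd_k\le-\tfrac12d_k^TH_kd_k-\tfrac32\gamma\|d_k\|^2\le-\gamma\|d_k\|^2 .
\]
In case (b), $\|d_k\|=r$, and the decrease is at least $\gamma r^2-Mr^3/6\ge\gamma^3/(5M^2)$. In case (c), $d_k=d$, and
\[
\|\nabla f(x_k+d)\|\le\|e-2\gamma d\|+\tfrac M2r^2\le\frac{11\gamma^2}{8M}\le\frac\epsilon2 .
\]
The smallest eigenvalue of the Hessian at this point is at least $-\gamma-Mr=-\frac34\sqrt{M\epsilon}$.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
Let $n\ge2$, $L\ge\sqrt{M\epsilon}$ and $T_*\ge1$. There is $\eta_0>0$, depending only on $n,L,M,\Delta,\epsilon$, with the following property. For every $f$ satisfying Assumption~\ref{assm} and every $\eta$-oracle with $\eta\le\eta_0$, the output of Algorithm 1 satisfies \eqref{eq:sosp} with probability at least $9/10$. The algorithm draws $O(T_*\log n)$ random bits, and its number of queries is at most
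\[
Q_1=O\Big(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\,\log\frac{nL}{\sqrt{M\epsilon}}\Big).
\]
\end{thm}
\begin{proof}
The two counts follow from the choice of $k_{\max}$ and the degrees of $P_1$ and $P_2$. Since $x_k$ is one of the candidates in step 3, $f(x_{k+1})\le f(x_k)+2\eta$. We require $2\eta_0k_{\max}\le\Delta$. Then $f(x_k)-\inf f\le2\Delta$, and hence $\|g_k\|\le2\sqrt{L\Delta}$, for all $k$.

Each polynomial is evaluated in a fixed number of linear operations on bounded data. The computed vectors therefore differ from the exact ones by at most $C\eta$, where $C$ depends only on $n,L,M,\Delta,\epsilon$. Projection is nonexpansive, and normalization is Lipschitz near vectors of norm at least $1$. Thus, for small enough $\eta_0$, Lemma~\ref{lem:iteration} has the following consequences. In case (b), and on the favorable event of case (a), $f(x_{k+1})\le f(x_k)-D$ with $D=\gamma^3/(100M^2)$. In case (c), the computed point $x_k+d_k$ satisfies \eqref{eq:sosp}.

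Which case occurs is determined by $x_k$, and $\xi_k$ is independent of $x_k$. Let $Z$ be the number of iterations in cases (a) and (b). Summing the expected decreases gives
\[
\tfrac3{16}D\,\mathbb EZ\le\Delta+2\eta k_{\max}\le2\Delta .
\]
As $D=\epsilon^{3/2}/(800\sqrt M)$, it follows that $\mathbb EZ\le9000\,T_*\le k_{\max}/10$. A uniformly random iteration is therefore in case (c) with probability at least $9/10$.
\end{proof}

\begin{cor}\label{cor}
Let $L\ge C_1\sqrt{M\epsilon}$ and $T\ge1$ be as in Theorem~\ref{thm:lower}. Let $0<\eta\le\eta_0$ and $Q_1\le Q\le n/(500T^3)$. Let $b^*$ be the least $b$ for which some $(Q,b)$-algorithm attains \eqref{eq:sosp} with probability at least $9/10$, for every $f$ satisfying Assumption~\ref{assm} and every $\eta$-oracle. Then
\[
b^*=\Omega\big(\Delta\sqrt M\,\epsilon^{-3/2}\big)\qquad\text{and}\qquad b^*=O\big(\Delta\sqrt M\,\epsilon^{-3/2}\log n\big).
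\]
\end{cor}
\begin{proof}
Theorem~\ref{thm:lower} gives $b^*>T$, since $400QT^3/n\le4/5$. Theorem~\ref{thm:upper} gives the upper bound. Finally, $T=\Theta(T_*)$ because $T\ge1$.
\end{proof}

Since $Q_1$ grows only logarithmically in $n$, the range of $Q$ in Corollary~\ref{cor} is nonempty for all sufficiently large $n$.

\section{Conclusion}
We have determined, up to a factor $\log n$, how many random bits it takes to turn the subspace guarantee of a dimension-reduced method into the full second-order condition in high dimension. When the derivatives carry arbitrarily small errors that may depend on the history, the answer is of order $\epsilon^{-3/2}$. An algorithm with fewer bits needs a number of queries that is linear in $n$.

Three questions remain. First, our proof uses the errors to give different histories different rounding grids. It does not apply to an exact oracle, or to one whose answer depends only on the current query. Second, we do not know whether the factor $\log n$ is necessary. Third, the theorem counts bits, so it does not rule out a method whose only randomness is a dense Gaussian initial point, which contains more than $T$ bits. It would be interesting to know whether such a start suffices for methods that, like DRSOM, move only in the span of their gradients and Hessian-vector products.

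\begin{thebibliography}{99}\small
\bibitem{AABHM} N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma. Finding approximate local minima faster than gradient descent. In \emph{STOC}, 2017.
\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: theoretical framework and limits. In \emph{NeurIPS}, 2022.
\bibitem{ABI} N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7:567--583, 1986.
\bibitem{BM} B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In \emph{CRYPTO}, 2009.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 28:1751--1772, 2018.
\bibitem{CDHS2} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
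\bibitem{CS} A. Chakrabarti and M. Stoeckl. Finding missing items requires strong forms of randomness. In \emph{CCC}, 2024.
\bibitem{CMY} Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.
\bibitem{DPVV} P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.
\bibitem{DJSB} R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.
\bibitem{HK} W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. In \emph{RANDOM}, 2018.
\bibitem{HY} P. Hub\'a\v cek and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In \emph{SODA}, 2017.
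\bibitem{JNJ} C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In \emph{COLT}, 2018.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NP} Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.
\bibitem{ROW} C. W. Royer, M. O'Neill, and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.}, 180:451--488, 2020.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{Starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37:25--38, 1969.
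\bibitem{DRSOM} C. Zhang, D. Ge, C. He, B. Jiang, Y. Jiang, and Y. Ye. DRSOM: a dimension reduced second-order method. arXiv:2208.00208, 2022.
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}
\end{document}
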